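\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{babel}

\title{Clustering of Series with Shared Frequencies: Limits on Length and Resolution for Generic Amplitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper asks how short the series in a dataset may be if one is to tell which frequencies belong to which series. Each series is a sum of complex exponentials with generic amplitudes, and the series share frequencies in an arbitrary, unknown pattern. The answer is given by the core of the pattern, a set of series defined by a bipartite matching problem. Without noise, every exact fit is correct on its own core, an exact fit with the fewest parameters finds the true core, and every pattern with that core fits the data. For long series whose frequencies lie in one narrow band, the same construction gives the optimal order of the error in each frequency under small bounded noise. It also gives a noise level below which the pattern is recovered, and this level is optimal up to a constant if every series lacks at least two of the frequencies. In an illustrative example, one additional sample in the whole dataset reduces exponentially many minimal fits to a single one.
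\end{abstract}

\section{Introduction}

Model-based clustering groups time series according to the dynamics that produced them \cite{liao}. For sums of damped sinusoids, this amounts to deciding which frequencies occur in which series.

There are two standard ways to decide this. One may treat each series separately, for example with the Matrix Pencil method \cite{hua}; a series with $r$ frequencies then needs $2r$ samples. Alternatively, Pogorelyuk and Rowley \cite{pr} apply Dynamic Mode Decomposition (DMD) \cite{schmid} to all the series together and read the assignment from the adjoint modes. Their analysis requires every series to be longer than the sum of the orders of all the clusters. With two or more clusters of equal order, such series are already long enough to be treated separately. It is therefore natural to ask how much can be gained by treating the series together, particularly when different clusters share some of their frequencies.

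Much is known when all the series have the same frequencies. Wax and Ziskind \cite{wax} obtained almost sure uniqueness by counting dimensions, and decompositions with common terms are counted in \cite{agmo}. For $r$ frequencies spaced by a fraction $\Delta$ of the Fourier resolution, a single series amplifies noise by $\Delta^{-(2r-2)}$ \cite{bgy}. Many series with an amplitude matrix of full rank achieve $\Delta^{-(l-1)}$ \cite{li,liu,huang}, where $l$ counts all the closely spaced frequencies, whether or not they ever occur together. Estimation algorithms for partially shared frequencies appear in \cite{papy,zhou}, but we know of no exact identifiability condition or optimal error exponent for general sharing.

Matching conditions do appear in neighboring problems. Duarte et al.\ \cite{duarte} use them for ensembles of sparse vectors under random linear measurements, paying one extra measurement per signal when the supports are unknown. Sitharam, Tarifi and Wang \cite{sitharam} characterize local uniqueness of a generic dictionary with known supports; see also \cite{cruickshank}. The guarantees for unknown supports in \cite{garfinkle} need many signals for each support. Generic data were used to recover an unknown graph from distances in \cite{gtt}.

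Here we answer the question for every pattern of sharing and all distinct complex frequencies, assuming generic amplitudes. What the noise-free data determine is the overdetermined part of the pattern in the sense of Dulmage and Mendelsohn \cite{dm}, which we call its core. Neither the number of frequencies nor the orders of the series need to be known. For frequencies in a single narrow band and small bounded noise, the cores also give the optimal noise amplification of each frequency. The two exponents above are special cases, and for other patterns the optimal exponent can be much smaller than both.

In section~\ref{sec:comparison} we compare separate and joint estimation. The core is defined in section~\ref{sec:clustering}, which contains the main results, and section~\ref{sec:examples} works out examples. The proofs are in the appendices.

\section{\label{sec:comparison}Comparison Between Separate and Joint Estimation}

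We consider $N$ scalar series of lengths $m_i\ge1$,
\begin{equation}
x_i(t)=\sum_{k\in S_i}v_{ik}\lambda_k^t,\qquad t=0,\ldots,m_i-1.\label{eq:signal}
\end{equation}
The \emph{pattern} $S=(S_1,\ldots,S_N)$ consists of nonempty sets with union $\{1,\ldots,l\}$, and $r_i=|S_i|$ is the order of series $i$. Series with equal sets form a cluster. A \emph{model} is a pattern together with distinct frequencies $\lambda_k\in\mathbb{C}$ and nonzero amplitudes $v_{ik}\in\mathbb{C}$. It has
\begin{equation}
\kappa(S)=l+\sum_i r_i
\end{equation}
parameters. Any model that reproduces the data (\ref{eq:signal}) is called a \emph{fit}. We write $\mu_k$ for the frequencies of a fit and mark its other quantities with primes.

The true amplitudes are \emph{generic} if they are algebraically independent over the field $\mathbb{F}=\mathbb{Q}(\lambda_1,\ldots,\lambda_l)$. Since $\mathbb{F}$ is countable, this holds with probability one when they have a joint density. The same is true for real signals, whose amplitudes come in conjugate pairs, when the free real parameters have a joint density. The frequencies are unrestricted, so they may for instance be harmonics of one another. Vector series are covered by listing their coordinates as scalar series.

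\subsection{Separate Estimation}

Let $\langle x_i,\cdot\rangle$ be the linear functional on polynomials of degree less than $m_i$ with $\langle x_i,z^t\rangle=x_i(t)$. Given candidate frequencies, put $p_i(z)=\prod_{k\in S_i'}(z-\mu_k)$. Prony's equations are
\begin{equation}
E_{it}:=\langle x_i,z^tp_i\rangle=0,\qquad 0\le t<m_i-r_i'.\label{eq:prony}
\end{equation}
For distinct $\mu_k$, they hold exactly when $x_i$ is a linear combination of the sequences $\mu_k^t$, $k\in S_i'$. Thus a series supplies $m_i-r_i$ equations for its $r_i$ frequencies, too few if $m_i<2r_i$.

\subsection{The Joint Matrix Pencil}

For series of equal length, \cite{pr} places the series in the rows of a matrix. Deleting the last column gives $\hat X$, and deleting the first gives $\hat Y$. Suppose that the $N\times l$ amplitude matrix $V$ has rank $l$ and that the length is at least $l+1$. Then the pencil $(\hat X,\hat Y)$ has eigenvalues $\lambda_1,\ldots,\lambda_l$. Its left eigenvectors in the column space of $\hat X$, the adjoint DMD modes, are the rows of $(V^*V)^{-1}V^*$.

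If the clusters have disjoint sets of frequencies, $V^*V$ is block diagonal and each adjoint mode vanishes on the series that lack its frequency. Proposition~2 of \cite{pr} is stated without disjointness, but in that generality it fails. For
\begin{equation}
x_i(t)=\lambda_1^t+(i-1)\lambda_2^t,\qquad i=1,2,3,
\end{equation}
the adjoint mode of $\lambda_2$ is proportional to $(-1,0,1)$, which is nonzero on the one series that lacks $\lambda_2$. Shared frequencies therefore call for a different argument.

\section{\label{sec:clustering}Clustering of Series with Shared Frequencies}

\subsection{\label{sub:core}The Core of a Pattern}

For a set $K$ of series, let $S_K=\bigcup_{i\in K}S_i$. The excess of samples over parameters in $K$ is
\begin{equation}
g(K)=\sum_{i\in K}(m_i-r_i)-|S_K|.
\end{equation}
We have $g(K\cup L)+g(K\cap L)\ge g(K)+g(L)$, so the sets that maximize $g$ are closed under unions and intersections. The smallest maximizer $C$ is the \emph{core}, and the largest is denoted by $\bar C$. We also set
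\begin{equation}
\kappa_0=\sum_i m_i-g(C).
\end{equation}

Call $K$ \emph{overdetermined} if $g(L)<g(K)$ for every proper subset $L$. Every member of such a set has $m_i>r_i$. The core is overdetermined, and it contains every overdetermined $K$, because
\[
g(K\cap C)\ge g(K)+g(C)-g(K\cup C)\ge g(K).
\]

A pattern $S'$ \emph{has the same core} as $S$ if $C'=C$ and the frequencies can be numbered so that $S_i'=S_i$ for $i\in C$. A pattern with $S_i'=S_i$ on $C$ has the same core if and only if there are pairwise disjoint sets
\begin{equation}
B_i\subseteq S_i'\setminus S_C,\qquad |B_i|=\max(m_i-r_i',0),\qquad i\notin C.\label{eq:hall}
\end{equation}
Indeed, the inequalities $g'(C\cup J)\le g'(C)$, for sets $J$ outside $C$, give the hypothesis of Hall's marriage theorem for (\ref{eq:hall}). Conversely, (\ref{eq:hall}) gives $g'(K)\le g(K\cap C)$ for all $K$, so $C$ is the smallest maximizer of $g'$.

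The first result states that an overdetermined fit is never a coincidence.

\medskip
\emph{Proposition 1}: Let the data be given by (\ref{eq:signal}), without noise, for any pattern, any distinct frequencies and generic amplitudes.
\begin{enumerate}
\item Every fit assigns the true frequencies and amplitudes to each series in its own core $C'$. Moreover, $C'\subseteq C$.
\item Every fit has at least $\kappa_0$ parameters, and a fit with exactly $\kappa_0$ has the same core as $S$. If $C\ne\emptyset$, such a fit exists.
\end{enumerate}
Consequently, every fit with the fewest parameters has core $C$ and is correct on it.

\emph{Proof}: Given in Appendix A.
\medskip

The series outside the core may be far too short to be modeled, and they still do not disturb the conclusion. The next result shows that the data impose nothing on the pattern beyond its core.

\medskip
\emph{Proposition 2}: Keep the assumptions of Proposition 1.
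\begin{enumerate}
\item Every pattern $S'$ with the same core as $S$ is the pattern of a fit.
\item Suppose in addition that $\kappa(S')=\kappa_0$. Let $M$ be the square matrix whose rows are the indicator vectors of $S_i'\setminus S_C$, repeated $m_i-r_i'$ times for each $i\notin C$, with columns indexed by $k\notin S_C$. The number of fits with pattern $S'$ and with $\mu_k=\lambda_k$ on $S_C$, counted as ordered lists of frequencies, is the permanent of $M$.
\item Suppose that every series lacks at least two frequencies, that is, $r_j\le l-2$ for all $j$. Then for each $i\notin C$, some fit with at most $\kappa(S)$ parameters assigns a wrong set of frequencies to series $i$.
\end{enumerate}

\emph{Proof}: Given in Appendix A.
\medskip

Together, the propositions show that two patterns fit each other's generic data if and only if they have the same core. If every series lacks at least two frequencies, they also show that the true model is the unique fit with the fewest parameters if and only if $C$ contains all the series. Written out, this condition is
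\begin{equation}
\sum_{i\in J}(m_i-r_i)>\big|\{k:\ \lambda_k\text{ occurs only in series of }J\}\big|\quad\text{for all }J\ne\emptyset.\label{eq:strict}
\end{equation}

\subsection{Implementation}

Part 1 of Proposition 1 does not require the fit to be optimal. It therefore certifies the output of any fitting procedure, including a local search, by a test that takes polynomial time.

\emph{Step 1}: Find an exact fit of some or all of the series, merging equal frequencies and discarding terms with zero amplitude.

\emph{Step 2}: Give series $i$ a total of $\max(m_i-r_i',0)$ tokens. Compute a maximum matching of tokens to frequencies, in which the tokens of series $i$ may use $S_i'$.

\emph{Step 3}: Mark each series that has an unmatched token. Whenever a frequency of a marked series is matched to a token of another series, mark that series too.

\emph{Step 4}: Accept the frequencies of the marked series, and cluster these series by their sets $S_i'$.

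To see that the marked set is $C'$, let $\nu$ be the number of unmatched tokens. Every set $K$ has $g'(K)\le\nu$. Equality holds exactly when $K$ has no series with $m_i<r_i'$, owns all the unmatched tokens, and has each of its frequencies matched to one of its tokens. Every frequency of a marked series is matched, since otherwise there would be an augmenting path. Hence the marked set is the smallest set with equality.

\subsection{\label{sub:close}Closely Spaced Frequencies}

We now turn to long, noisy series. Let
\begin{equation}
\lambda_k=\omega\exp(\Delta\xi_k/T),\qquad y_i(t)=x_i(t)+s_i(t),\qquad |s_i(t)|\le\epsilon,\label{eq:close}
\end{equation}
for $t=0,\ldots,T$. Here $|\omega|=1$, the $\xi_k\in\mathbb{C}$ are fixed and distinct, and $\Delta>0$ is small. Purely imaginary $\xi_k$ give undamped sinusoids. It turns out that at noise levels between $\Delta^m$ and $\Delta^{m-1}$, these series behave like noise-free series of length $m$.

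Let $g_m$, $C_m$ and $\bar C_m$ be the objects of section~\ref{sub:core} when all lengths equal $m$, and call $C_m$ the $m$-core. Since $g_{m+1}(K)=g_m(K)+|K|$, a maximizer of $g_m$ is overdetermined at length $m+1$. Thus
\begin{equation}
C_m\subseteq\bar C_m\subseteq C_{m+1}.\label{eq:nested}
\end{equation}
To each series and each frequency we attach an integer,
\begin{equation}
e_i=\max\{m: i\notin C_m\},\qquad n_k=\min\{m: k\in S_{\bar C_m}\}.
\end{equation}
Note that $\bar C_1=\emptyset$, $i\notin C_{r_i}$ and $i\in\bar C_{2r_i}$. Hence $r_i\le e_i\le2r_i$, and $2\le n_k\le2r_i$ for $k\in S_i$. Distances between datasets are measured by the largest difference over all samples.

\medskip
\emph{Proposition 3}: Fix the pattern, the $\xi_k$, and amplitudes that are algebraically independent over $\mathbb{Q}(\xi_1,\ldots,\xi_l)$. There are positive constants $a,A,\Delta_0$, depending only on these, with the following properties for all $\omega$, all $T\ge2l+1$, all $\Delta\le\Delta_0$ and $1\le m\le2l+1$.
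\begin{enumerate}
\item Let $C_m\ne\emptyset$ and choose a tolerance $\eta$ with
\begin{equation}
\epsilon+A\Delta^m\le\eta\le a\Delta^{m-1}.
\end{equation}
The term $A\Delta^m$ may be omitted if $C_m$ contains all the series. Among the models within $\eta$ of the measurements, each one with the fewest parameters has the same $m$-core as $S$, and with a corresponding numbering
\begin{equation}
|\mu_k-\lambda_k|\le\frac{A\eta}{T\Delta^{n_k-2}},\qquad k\in S_{C_m}.\label{eq:error}
\end{equation}
\item For every pattern $S'$ with the same $m$-core there are fixed distinct $\xi_k'$ and fixed nonzero $v_{ik}'$ such that the model with frequencies $\omega\exp(\Delta\xi_k'/T)$ is within $O(\Delta^m)$ of the series $x_i$. The implied constant may also depend on $S'$. If every series lacks at least two frequencies, then for each $i$ there is a model with fixed $\xi',v'$ and at most $\kappa(S)$ parameters which is within $A\Delta^{e_i}$ of the noise-free data and has $\{\xi_k':k\in S_i'\}\ne\{\xi_k:k\in S_i\}$.
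\item For each $k$ and each $\epsilon\le a\Delta^{n_k-1}$, some model with the true pattern is within $\epsilon$ of the noise-free data, although all its frequencies are at distance at least $a\epsilon/(T\Delta^{n_k-2})$ from $\lambda_k$.
\end{enumerate}

\emph{Proof}: Given in Appendix B.
\medskip

As the noise decreases, the series are thus resolved in batches. By part 1 with $m=e_i+1$, series $i$ is resolved once $\epsilon$ is a small multiple of $\Delta^{e_i}$ and $\Delta$ is small. By part 2, if every series lacks two frequencies, a large multiple of $\Delta^{e_i}$ conceals a wrong model that is no more complicated than the true one. Once all the series are resolved we may take $\eta=\epsilon$. Part 3 then shows that no method improves on the order of (\ref{eq:error}), even if it is given the pattern.

By comparison, the joint pencil of rank $l$ breaks down at noise of order $\Delta^l$. Choose any $l$ distinct numbers $\xi_k'$. A Vandermonde system gives amplitudes on them that match the first $l$ Taylor coefficients of every series (see (\ref{eq:taylor}) below), and this change preserves the rank of $V$. Noise of size $O(\Delta^l)$ can therefore move the eigenvalues to the arbitrarily chosen points $\omega\exp(\Delta\xi_k'/T)$.

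\section{\label{sec:examples}Examples}

The amplitudes are generic in all the examples.

\subsection{A Toy Example - A Ring of Series}

Let $r\ge2$ and $N=l\ge r+2$. Take $S_i=\{i,\ldots,i+r-1\}$ modulo $l$, so that no two series have the same dynamics, and give every series $r+1$ samples. Each nonempty proper set $K$ has $|S_K|>|K|$, so $g(K)\le-1$, while the whole dataset has $g=0$. The core is empty. By Proposition 2, every pattern with an empty core fits the data. The true pattern alone has at least $l!\,(r/l)^l$ fits, by the van der Waerden bound for the permanent of a matrix with all line sums equal to $r$ \cite{egorychev}. For $r\ge3$ this is exponential in $l$.

Now add one sample to one series. The whole dataset has $g=1$ and every proper subset has $g\le0$. Condition (\ref{eq:strict}) holds, and the true model is the only fit with at most $\kappa(S)$ parameters.

For closely spaced frequencies we find $e_i=n_k=r+1$. The table compares the three approaches. Its last column is the noise level at which the assignment of frequencies is lost.

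\begin{center}
\begin{tabular}{lcc}
\hline
 & samples per series & noise level\\
\hline
separate estimation, $r$ known & $2r$ & $\Delta^{2r-1}$\\
joint pencil of rank $l$ & at least $l+1$ & at most $\Delta^{l}$\\
fit with the fewest parameters & $r+1$ (one has $r+2$) & $\Delta^{r+1}$\\
\hline
\end{tabular}
\end{center}

\subsection{Common and Individual Frequencies}

Suppose, as in \cite{papy}, that $q$ frequencies are common to all $N$ series, and let each series have $b$ more of its own. Then $g_m(K)=|K|(m-q-2b)-q$ for $K\ne\emptyset$, which gives
\begin{equation}
e_i=q+2b+\lfloor q/N\rfloor,\qquad n_k=q+2b+\lceil q/N\rceil.
\end{equation}
For $b=0$, condition (\ref{eq:strict}) reads $q<Nm/(N+1)$, the analogue for complex frequencies of the bound in \cite{wax}. The exponent $n_k-2$ then equals $2q-2$ for $N=1$ and $q-1$ for $N\ge q$, in agreement with \cite{bgy} and \cite{li,liu,huang}.

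\subsection{Random Patterns}

Let each of $\lfloor\rho l\rfloor$ series draw $r\ge3$ frequencies uniformly and independently from a pool of $l$, and give each series $r+1$ samples. The core is empty exactly when the sets $S_i$ have distinct representatives. This is the event studied in cuckoo hashing. As $l\to\infty$, its probability tends to one for $\rho<\rho_r$ and to zero for $\rho>\rho_r$, where $\rho_3\approx0.918$ \cite{fp}. Thus, for four-sample series with three frequencies each, a certifiable set of series first appears at about $0.918$ series per frequency.

\section{Conclusions}

For generic amplitudes, the benefit of treating series together is governed by a matching problem between their surplus samples and their frequencies. Without noise, a fit with the fewest parameters recovers the core, and every pattern with that core fits the data. For one narrow band of frequencies and small bounded noise, the nested cores give the optimal order of the error in each frequency. Its exponent never exceeds $2r_i-2$ for any series $i$ containing that frequency, however many frequencies the dataset has.

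These results have several limits. A fit can be certified in polynomial time, but we have not given an efficient way to find one. The alternative models in Propositions 2 and 3 are complex and may be damped, so prior knowledge that the signals are real or undamped may exclude some of them. The constants in Proposition 3 are not explicit, and unlike \cite{huang} we treat only a single band.

\section*{Appendix A}

We first allow fits to degenerate. A \emph{weak fit} is a list $\mu_1,\ldots,\mu_{l'}\in\mathbb{P}^1=\mathbb{C}\cup\{\infty\}$, with repetitions allowed, together with arbitrary subsets $S_i'\subseteq\{1,\ldots,l'\}$ for which (\ref{eq:prony}) holds. A factor $z-\infty$ of $p_i$ is read as $1$. In homogeneous coordinates, $E_{it}$ has degree one in $\mu_k$ for $k\in S_i'$ and degree zero in the other entries.

Every fit is a weak fit. For a weak fit, put $c_i'=m_i-r_i'$ and $\kappa'=l'+\sum_ir_i'$, and let
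\begin{equation}
K=\{i:\ p_i(\lambda_k)=0\text{ for all }k\in S_i\}
\end{equation}
be the set of series that receive all their true frequencies. The first lemma is a dimension count in the spirit of \cite{wax}.

\medskip
\emph{Lemma 1}: For a set $I$ of series, let $\tau(I)$ be the transcendence degree over $\mathbb{F}$ of the field generated by the finite $\mu_k$ with $k\in S_I'$. Then
\begin{equation}
\tau(I)\ge\sum_{i\in I\setminus K}\max(c_i',0).\label{eq:count}
\end{equation}

\emph{Proof}: For $i\notin K$ with $c_i'>0$, equations (\ref{eq:prony}) read
\begin{equation}
\sum_{k\in S_i}v_{ik}\,p_i(\lambda_k)\,\lambda_k^t=0,\qquad0\le t<c_i'.\label{eq:linear}
\end{equation}
At least one $p_i(\lambda_k)$ is nonzero. In fact more than $c_i'$ of them are, because any $c_i'$ or fewer distinct Vandermonde columns of height $c_i'$ are independent and no amplitude vanishes. Hence (\ref{eq:linear}) consists of $c_i'$ independent linear equations for the amplitudes of series $i$.

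Different series have different amplitudes. Writing $c$ for the right side of (\ref{eq:count}), the field generated by these $\mu_k$ and all the amplitudes therefore has transcendence degree at most $\tau(I)+\sum_ir_i-c$ over $\mathbb{F}$. By genericity this degree is at least $\sum_ir_i$. \hfill$\square$

\medskip
\emph{Lemma 2}: Suppose that $w\ge0$ entries of a weak fit, called pinned, are distinct rational numbers different from all the $\lambda_k$. Then $\kappa'\ge\kappa_0+w$. If equality holds, then:
\begin{enumerate}
\item[(a)] $K$ maximizes $g$, $r_i'=r_i$ for $i\in K$, and $c_i'\ge0$ for all $i$;
\item[(b)] the list consists of the pinned entries, the $\lambda_k$ with $k\in S_K$, each once, and $\sum_{i\notin K}c_i'$ numbers that are algebraically independent over $\mathbb{F}$;
\item[(c)] the entries are finite and distinct, and each $x_i$ is a combination of the sequences $\mu_k^t$, $k\in S_i'$, with nonzero coefficients.
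\end{enumerate}

\emph{Proof}: Let $\tau=\tau(\{1,\ldots,N\})$. The list contains the pinned entries, the $\lambda_k$ with $k\in S_K$, and a transcendence basis of size $\tau$. These three groups are disjoint. Also $r_i'\ge r_i$ for $i\in K$. By Lemma 1,
\begin{equation}
\begin{aligned}
\kappa'&\ge w+|S_K|+\sum_{i\notin K}\big(\max(c_i',0)+r_i'\big)+\sum_{i\in K}r_i\\
&\ge w+\sum_im_i-g(K)\ \ge\ w+\kappa_0.
\end{aligned}
\end{equation}
Equality in every step gives (a) and (b), since members of a maximizer of $g$ have $m_i\ge r_i$. By (b) the entries are finite and distinct, so (\ref{eq:prony}) yields the combinations in (c). If a coefficient vanished, removing its index from $S_i'$ would give a weak fit with the same pinned entries and smaller $\kappa'$, which is impossible. \hfill$\square$

\medskip
\emph{Lemma 3}: For $i$ in some set of series, let $B_i\subseteq S_i$ be disjoint sets with $|B_i|\le m_i-r_i$. At the true model, the Jacobian of the functions $E_{it}$, $0\le t<|B_i|$, with respect to the frequencies indexed by $\bigcup B_i$ is invertible.

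\emph{Proof}: The derivative of $E_{it}$ with respect to $\mu_k$ is
\[
-v_{ik}\lambda_k^t\prod_{j\in S_i\setminus\{k\}}(\lambda_k-\lambda_j)
\]
for $k\in S_i$, and zero otherwise. The determinant is thus a polynomial over $\mathbb{F}$ in the amplitudes. Substituting $v_{ik}=1$ for $k\in B_i$ and $v_{ik}=0$ otherwise gives a block diagonal matrix of Vandermonde blocks with nonzero column scalings. The polynomial is therefore nonzero, and it does not vanish at generic amplitudes. \hfill$\square$

\medskip
\emph{Proof of Proposition 1}:

Take a fit and let $L=K\cap C'$. For $i\in L$ we have $r_i'<m_i$, so the expansion of $x_i$ in the fitted frequencies is unique. These frequencies include the true ones, and all fitted amplitudes are nonzero. Hence the fitted and true expansions coincide.

In particular $\mu_k\in\mathbb{F}$ for $k\in S_L'$. Lemma 1 gives
\[
\sum_{i\in C'\setminus L}c_i'\le\tau(C')\le|S_{C'}'|-|S_L'|,
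\]
that is, $g'(C')\le g'(L)$. As $C'$ is overdetermined, $L=C'$. The two patterns therefore agree on $C'$. It follows that $C'$ is overdetermined for $S$ as well, so $C'\subseteq C$. This proves part 1.

Lemma 2 with $w=0$ gives $\kappa'\ge\kappa_0$. In case of equality, (a) shows that $K\supseteq C$ and that the patterns agree on $C$. Then $C$ is overdetermined for $S'$, so $C\subseteq C'$, and the cores are the same.

Finally, let $C\ne\emptyset$. Keep the pattern on $C$. Give each $i\notin C$ a set of $\lfloor m_i/2\rfloor$ frequencies used by no other series, together with one element of $S_C$ if $m_i$ is odd. This pattern satisfies (\ref{eq:hall}) and has $\kappa_0$ parameters. It has a fit by part 1 of Proposition 2, whose proof does not use Proposition 1. \hfill$\square$

\medskip
\emph{Proof of Proposition 2}:

We use B\'ezout's theorem in the following form \cite[Ch.~IV]{shafarevich}. Suppose that $n$ equations on $(\mathbb{P}^1)^n$, the $j$th homogeneous of degree $M_{jk}$ in the $k$th variable, have finitely many solutions. Then the number of solutions, counted with multiplicity, is the permanent of $M$.

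\emph{Part 1.} Choose sets $B_i$ as in (\ref{eq:hall}), with union $B$. Whenever $r_i'>m_i$, temporarily remove indices from $S_i'$ until $r_i'=m_i$, leaving the length $l'$ of the list unchanged. Set $\mu_k=\lambda_k$ for $k\in S_C$, and pin the $w=l'-|S_C|-|B|$ entries outside $S_C\cup B$. Then
\[
\kappa'=w+|S_C|+\sum_{i\in C}r_i+\sum_{i\notin C}m_i=w+\kappa_0.
\]

The equations of the series in $C$ already hold. The other series give $|B|$ equations in the $|B|$ unknowns $\mu_k$, $k\in B$. Each solution is a weak fit with equality in Lemma 2, so none of its coordinates is infinite. A projective variety contained in $\mathbb{C}^{|B|}$ is finite, and so B\'ezout's theorem applies. The sets $B_i$ give a nonzero term of the permanent, hence a solution exists.

By Lemma 2(c), this solution has distinct frequencies and nonzero amplitudes. To restore the indices removed from $S_i'$, give them small nonzero amplitudes and correct the other $m_i$ amplitudes by solving a Vandermonde system. The result is a fit with pattern $S'$.

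\emph{Part 2.} If $\kappa(S')=\kappa_0$, the set of all series maximizes $g'$. Thus $r_i'\le m_i$ for all $i$, and $w=0$. The fits to be counted correspond one to one with the solutions above, and the matrix of degrees is $M$. It remains to show that each solution has an invertible Jacobian, and hence multiplicity one.

By Lemma 2, $K\supseteq C$, and the unknowns fall into two groups. The first takes the values $\lambda_k$, $k\in S_K\setminus S_C$. The second, denoted by $\tilde\mu$, has $\sum_{i\notin K}c_i'$ members.

The equations of the series in $K\setminus C$ involve no unknowns of the second group. Apply (\ref{eq:hall}) to the true pattern. Since $g(K)=g(C)$, the resulting sets for $i\in K\setminus C$ partition $S_K\setminus S_C$. This diagonal block of the Jacobian is therefore invertible by Lemma 3.

Let $\tilde E$ denote the equations of the series outside $K$; there are as many of them as entries of $\tilde\mu$. The solution set is finite and defined over $\mathbb{F}(v)$, so its coordinates are algebraic over $\mathbb{F}(v)$. The derivations $\partial/\partial v_{ik}$ extend to these coordinates and vanish on $\mathbb{F}$. Applying them to $\tilde E=0$ gives
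\[
\frac{\partial\tilde E}{\partial\tilde\mu}\,\frac{\partial\tilde\mu}{\partial v}=-\frac{\partial\tilde E}{\partial v}.
\]
The right side has full row rank, as was shown for (\ref{eq:linear}). Hence the square matrix $\partial\tilde E/\partial\tilde\mu$ is invertible. The whole Jacobian is block triangular, so it is invertible too.

\emph{Part 3.} Suppose first that $m_i\le r_i$. Replace one frequency of series $i$ by a true frequency that it lacks. The new set still spans all sequences of length $m_i$. Expanding $x_i$ in it, and discarding zero terms and unused frequencies, gives the required fit.

If $m_i>r_i$, apply (\ref{eq:hall}) to the true pattern and choose $k\in B_i$. In every series containing $k$, replace $k$ by an index that the series lacks, and give series $i$ a second such index. The new pattern has one frequency fewer and one amplitude more, so it has $\kappa(S)$ parameters. It is unchanged on $C$ and satisfies (\ref{eq:hall}) with $B_i\setminus\{k\}$ in place of $B_i$. By part 1 it has a fit, in which series $i$ has $r_i+1$ frequencies. \hfill$\square$

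\section*{Appendix B}

\emph{Proof of Proposition 3}:

Dividing sample $t$ by $\omega^t$, we may take $\omega=1$. Define the moments $u_i(j)=\sum_{k\in S_i}v_{ik}\xi_k^j$, so that
\begin{equation}
x_i(t)=\sum_{j\ge0}\frac{u_i(j)}{j!}\left(\frac{\Delta t}{T}\right)^j.\label{eq:taylor}
\end{equation}
The first $m$ moments form a dataset of the type (\ref{eq:signal}), with frequencies $\xi_k$ and generic amplitudes. We apply Appendix A to this dataset, and $\kappa_0$ refers to it. Matching moments and decimating the samples are standard devices in super-resolution; see \cite{bgy}.

\emph{Part 2.} Let $(\xi',v')$ be any fit of the first $m$ moments. The model with frequencies $\exp(\Delta\xi_k'/T)$ and amplitudes $v'$ has an expansion (\ref{eq:taylor}) with the same first $m$ terms. It is therefore within $O(\Delta^m)$ of the $x_i$, uniformly in $T$, and its frequencies are distinct for small $\Delta$. The first claim follows from part 1 of Proposition 2. The second follows from part 3 of that proposition with $m=e_i$.

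\emph{Part 1.} By Proposition 1 and the construction just given, if $A$ is large enough then some model with $\kappa_0$ parameters is within $\epsilon+A\Delta^m$ of the measurements. If $C_m$ contains all the series, the true model has $\kappa_0$ parameters and is within $\epsilon$. It thus suffices to prove the conclusions for every model that has at most $\kappa_0$ parameters and is within $2\eta$ of the $x_i$.

Take $A$ also larger than $2A_1$, where $A_1$ is the constant in (\ref{eq:lipschitz}) below, which depends only on $S,\xi,v$. Suppose that no $a$ and $\Delta_0$ work. Then there is a sequence of counterexamples with $\Delta\to0$ and $\eta/\Delta^{m-1}\to0$, along which $T$ may vary. There are finitely many patterns with at most $\kappa_0$ parameters, so we may assume that all the counterexamples have the same pattern $S'$.

Put $h=\lfloor T/m\rfloor$ and $\delta=\Delta h/T$, so that $\Delta/(2m)\le\delta\le\Delta/m$. Rescale the frequencies as
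\[
\alpha_k=\frac{\lambda_k^h-1}{\delta},\qquad\beta_k=\frac{\mu_k^h-1}{\delta}.
\]
Then $\alpha_k\to\xi_k$. For $0\le t\le h$ and $j<m$, the $j$th finite difference with step $h$ starting at $t$ uses only available samples, and it gives
\begin{equation}
\left|\sum_{k\in S_i}v_{ik}\lambda_k^t\alpha_k^j-\sum_{k\in S_i'}v_{ik}'\mu_k^t\beta_k^j\right|\le2^{j+1}\eta\,\delta^{-j}\longrightarrow0.\label{eq:differences}
\end{equation}

We first identify the core. By (\ref{eq:differences}) with $t=0$, the sequences $u_i'(j)=\sum_kv_{ik}'\beta_k^j$, $j<m$, converge to $u_i$. They satisfy Prony's equations with the list $\beta$. Pass to a subsequence along which every $\beta_k$ converges in $\mathbb{P}^1$. The equations are continuous in normalized homogeneous coordinates, so the limit is a weak fit of the moments with $\kappa'\le\kappa_0$. By Lemma 2 it is a fit with exactly $\kappa_0$ parameters. By Proposition 1, $S'$ has the same $m$-core as $S$, and after renumbering $\beta_k\to\xi_k$ for $k\in S_{C_m}$.

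Next we exclude aliasing. For $i\in C_m$ we have $r_i<m$, and the Vandermonde matrix of the $\beta_k$, $k\in S_i$, has an invertible limit. Since $\lambda_k^t\to1$ uniformly for $0\le t\le h$, (\ref{eq:differences}) gives $v_{ik}'\mu_k^t\to v_{ik}\ne0$ uniformly in this range. Dividing by the case $t=0$ shows that $\mu_k^t\to1$ uniformly. Eventually all these powers lie in the right half plane, and induction on $t$ gives $\log\mu_k^t=t\log\mu_k$ for the principal logarithm. Thus $\mu_k$ is the principal $h$th root of $1+\delta\beta_k$, just as $\lambda_k$ is that of $1+\delta\alpha_k$. Eventually, therefore,
\begin{equation}
|\mu_k-\lambda_k|\le\frac{2\delta}{h}|\beta_k-\alpha_k|=\frac{2\Delta}{T}|\beta_k-\alpha_k|,\qquad k\in S_{C_m}.\label{eq:root}
\end{equation}

Finally, fix $k\in S_{C_m}$ and let $n=n_k$, so that $n\le m$. Set $L=\bar C_n$ if $n<m$, and $L=C_m$ if $n=m$. Then $L$ maximizes $g_n$, we have $k\in S_L$, and $L\subseteq C_m$ by (\ref{eq:nested}). For $Z\subseteq S_L$, let $J$ consist of the series in $L$ that contain an element of $Z$. The inequality $g_n(L\setminus J)\le g_n(L)$ gives
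\[
\sum_{i\in J}(n-r_i)\ge|S_L|-|S_{L\setminus J}|\ge|Z|.
\]
Since $n\ge r_i$ on $L$, Hall's theorem partitions $S_L$ into sets $B_i\subseteq S_i$, $i\in L$, with $|B_i|\le n-r_i$.

The corresponding square system of Lemma 3 involves only the first $n$ moments. By the implicit function theorem, its solution near $\xi$ is unique and is a Lipschitz function of these moments near $u$. The list $\alpha$ solves the system for the moments $\sum_kv_{ik}\alpha_k^j$, and $\beta$ solves it for $u_i'(j)$. Both lists converge to $\xi$ on $S_L$. By (\ref{eq:differences}), eventually
\begin{equation}
|\beta_k-\alpha_k|\le A_1\eta\,\Delta^{-(n-1)},\label{eq:lipschitz}
\end{equation}
where $A_1$ is determined by the Lipschitz constants of finitely many such systems. Together with (\ref{eq:root}) this gives (\ref{eq:error}), contradicting the choice of the sequence.

\emph{Part 3.} Work with the first $n=n_k-1$ moments and put $L=\bar C_n$, so that $k\notin S_L$. Since $L$ is the largest maximizer of $g_n$, every nonempty $J$ disjoint from $L$ satisfies
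\[
\sum_{i\in J}(n-r_i)\le|S_J\setminus S_L|-1.
\]
By Hall's theorem there are disjoint sets $B_i\subseteq S_i\setminus(S_L\cup\{k\})$ with $|B_i|=n-r_i$, for those $i\notin L$ with $n>r_i$.

Move $\xi_k$ to $\xi_k+\sigma$. By Lemma 3 and the implicit function theorem, for small $\sigma$ the frequencies indexed by $\bigcup B_i$ can be adjusted analytically so that all equations of the series outside $L$ remain true. The series in $L$ are unaffected. Solving Vandermonde systems gives amplitudes, analytic in $\sigma$ and equal to $v$ at $\sigma=0$, that preserve the first $n$ moments. When $r_i>n$, we adjust only $n$ of the amplitudes of series $i$.

For $j\ge n$, the $j$th moments change by at most $|\sigma|R^{j+1}$, for a constant $R$. By (\ref{eq:taylor}) the series change by at most $A_2|\sigma|\Delta^n$, for a constant $A_2$. Choose $\sigma=\epsilon/(A_2\Delta^n)$, which is small if $a$ is small. The new model has the true pattern and is within $\epsilon$ of the $x_i$. Its $k$th frequency is at distance at least
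\[
\frac{\Delta\sigma}{2T}=\frac{\epsilon}{2A_2T\Delta^{n_k-2}}
\]
from $\lambda_k$, and its other frequencies are farther away. Decreasing $a$ if necessary completes the proof. \hfill$\square$

\end{document}
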